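# On Distribution-Free Approximate Cross Validation in Parametric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation of leave-one-out cross validation (LOOCV) from a single training run. Beirami, Razaviyayn, Shahrampour and Tarokh proved that a Newton step has error $O_p(n^{-2})$ when the estimator converges to an interior point at which the risk has a positive definite Hessian. We give a finite-sample guarantee that needs neither consistency, curvature nor convexity, and that holds uniformly over all data distributions. Suppose that the loss has $k$ parameters and $s$ bounded derivatives. From one fit, our method solves all but $O((n/\varepsilon)^{4k/s}\log(n/\varepsilon))$ of the leave-one-out problems to global optimality within $\varepsilon$. In classification and regression with noisy labels, it recovers all but $O(n^{12k/s}\log n)$ entries of the cross validation vector within $n^{-2}$. For general losses with a bounded regularizer, its mean error is $n^{-1+O(k/s)}$. Lower bounds for all local methods show that the order $k/s$ of the exponents cannot be improved.

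## 1 Introduction

A learner observes samples $z^n=(z_1,\dots,z_n)$, drawn i.i.d. from an unknown distribution $P$ on a set $\mathcal Z$. Given a loss $\ell$ and a regularizer $r$, the learner selects a parameter in $\Theta\subset\mathbb R^k$ by solving

$$\widehat\theta\in\arg\min_{\theta\in\Theta}\ \sum_{j\in[n]}\ell(z_j;\theta)+r(\theta).$$

LOOCV scores each sample under the model trained on the other $n-1$ samples, which takes $n$ training runs. Beirami et al. [1, Theorem 1] showed that one Newton step from $\widehat\theta$ recovers each of these fits up to $O_p(n^{-2})$. They assume that the regularized loss is $C^3$, that $\widehat\theta$ converges to an interior point $\theta^*$, and that the Hessian of the risk at $\theta^*$ is positive definite.

The last two conditions concern the unknown $P$, and so does the constant hidden in $O_p$. They can fail in models with flat directions or several optimal parameters. In a nonconvex problem, removing a sample may even send the minimizer to another basin. We ask what can be guaranteed when nothing is assumed about $P$.

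**Contribution:** First, we show that additional smoothness can replace both conditions on $P$. We train once, with one sample left out, and minimize Taylor polynomials of the other leave-one-out objectives near that fit. Theorem 1 bounds the number of samples for which this misses the global optimum by more than $\varepsilon$, for every $n$ and every $P$. For an infinitely differentiable loss, any polynomial accuracy is reached with $n^{o(1)}$ exceptions. When the conditions of [1] also hold, the same estimator has parameter error $O_p(n^{1-s})$, which is the rate of [1] for $s=3$.

Second, we prove that the additional smoothness is needed. At accuracy $n^{-2}$, our method has $O(n^{12k/s}\log n)$ exceptions, and every local method has $\Omega(\min\{n,n^{6k/(s+2k-2)}\})$ exceptions on some problem. For large $s/k$ the two exponents differ by a factor of two, a gap that we do not close. As in [1], the dimension is fixed. We do not track how the constants grow with $k$ and $s$.

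**Related work:** Giordano et al. [2] gave finite-sample bounds for the infinitesimal jackknife, and [3] extended them to higher orders. The closest estimators to ours are those of Wilson, Kasy and Mackey [4], who minimize higher-order Taylor models around $\widehat\theta$ and also treat nonsmooth regularizers by leaving them unexpanded. We borrow both ideas, but change the center of the expansion and confine the search to a small box. Rubinstein and Hopkins [5] require strong convexity only near the Newton step. For generalized linear models with dimension proportional to $n$, see [6, 7] and the recent results for nonsmooth penalties in [8, 9].

All of these guarantees depend on a lower bound on curvature. Ours does not, although it says nothing about the proportional regime. Caponnetto and Rakhlin [10] proved asymptotic stability of empirical risk minimization without a unique optimum, but did not approximate the leave-one-out fits.

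Our proof adapts several known ideas. The reduction from smooth to semialgebraic problems by piecewise Taylor approximation is due to Yomdin [11]. Lemma 6 is a form of Drucker's distributional stability lemma [12]. Lemma 7 combines barycentric spanners [13] with a comparison of a polynomial to its derivatives, as in Kane's work on threshold functions [14]. Related anti-concentration bounds appear in [15].

## 2 Problem Setup

After rescaling, $\Theta$ is a nonempty closed subset of $[0,1]^k$. For an integer $s\ge2$, let $\|f\|_s$ be the largest absolute value on $[0,1]^k$ of $f$ and its partial derivatives of order at most $s$. The Euclidean norm is written $|\cdot|$. Regularization weights are included in $r$.

**Definition 1 (leave-one-out objective/cross validation vector).** For $i\in[n]$, let

$$W_i(\theta)\triangleq\sum_{j\ne i}\ell(z_j;\theta)+r(\theta),\qquad \widehat\theta_i\in\arg\min_{\Theta}W_i,\qquad \mathrm{CV}_i\triangleq\ell(z_i;\widehat\theta_i).$$

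All minimizers are global, and ties may be broken arbitrarily.

**Definition 2 (semialgebraic set/complexity).** A set is semialgebraic of complexity at most $D$ if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. The complexity of a function is that of its graph.

For example, the ridge, $\ell_1$, elastic net, group lasso and nuclear norm penalties on a box or a ball have complexity bounded in terms of $k$, whatever their weights.

## 3 Anchored Approximate Leave-One-Out Cross Validation

We expand around the single leave-one-out fit $\widehat\theta_n$, which we call the *anchor*. Section 5 shows why $\widehat\theta$ cannot play this role.

**Definition 3 (anchored estimator).** Let $1/h$ be a positive integer, and divide $[0,1]^k$ into closed cubes of side $h$. Pick a cube $Q_0$ containing the anchor, and let $B$ be the union of the cubes that meet $Q_0$. Write $r=r_0+r_1$ with $r_1$ smooth, and let $T[f]$ be the Taylor polynomial of $f$ of degree $s-1$ at the anchor. Set

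$$\widetilde W_i\triangleq T\Big[\sum_{j\ne i}\ell(z_j;\cdot)+r_1\Big]+r_0,\qquad \widetilde\theta_i\in\arg\min_{\Theta\cap B}\widetilde W_i .$$

For $s=3$ and $r_0=0$, this is a Newton step within a trust region. Our assumption involves only objects that the learner chooses.

**Assumption 1.**

(a) The loss is measurable in $z$ and of class $C^s$ in $\theta$, with $\|\ell(z;\cdot)\|_s\le1$ for all $z$.

(b) The function $r_0:\Theta\to\mathbb R$ is lower semicontinuous and semialgebraic of complexity at most $D$.

(c) The function $r_1$ is of class $C^s$, with $\|r_1\|_s\le n$.

Any other uniform bound in (a) reduces to $1$ by rescaling the objective. To compare the approximate and exact fits, write

$$e_i(z)\triangleq\ell(z;\widetilde\theta_i)-\ell(z;\widehat\theta_i).$$

**Theorem 1.** *Under Assumption 1, there are constants $C_1,C_2$, depending only on $(k,s,D)$, with the following property. Let $P$ be any distribution, and let $n\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Put*

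$$\frac1h=\Big\lceil (C_1n/\varepsilon)^{1/s}\Big\rceil,\qquad M=\Big\lceil \frac{C_2}{\delta^2}\Big(\frac n\varepsilon\Big)^{4k/s}\log\frac n\varepsilon\Big\rceil .$$

*With probability at least $1-\delta$, there is a sample-dependent set $\mathcal Z_0\subset\mathcal Z$ that has $P(\mathcal Z_0)\ge1-M/n$ and contains all but at most $M$ of the samples, such that every $i$ with $z_i\in\mathcal Z_0$ satisfies*

$$W_i(\widetilde\theta_i)-\min_\Theta W_i\le\varepsilon \tag{1}$$

*and*

$$|e_i(z)-e_i(z')|\le\varepsilon\qquad\text{for all }z,z'\in\mathcal Z_0. \tag{2}$$

The proof is in the appendix. Its idea is as follows. On any two cubes, $O(\log(n/\varepsilon))$ bits describe the objective to accuracy $\varepsilon$. So short a description reveals little about a typical sample, and hence its law barely changes when it is shifted by the difference of two samples. A random vector with this property is rarely close to an algebraic hypersurface, such as the one on which the two cubes tie.

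If $W_i$ grows quadratically away from its minimizers with modulus $\rho$, then (1) gives parameter error at most $\sqrt{\varepsilon/\rho}$. For sufficiently smooth losses, any polynomially small $\rho$ therefore suffices for parameter error $n^{-2}$.

**Definition 4 (approximate cross validation vector).** Let $\mathrm{ACV}_i\triangleq\ell(z_i;\widetilde\theta_i)$, so that $\mathrm{ACV}_i-\mathrm{CV}_i=e_i(z_i)$.

Computing this vector takes one training run, one pass over the data to collect Taylor coefficients, and $n$ semialgebraic programs whose size does not depend on $n$. The method does not identify which samples are exceptional.

We first check that the rate of [1] is retained in the regular case.

**Corollary 2.** *Suppose that the assumptions of [1] also hold, with $s\ge3$, $r_0=0$ and $r_1$ fixed. If $h\to0$ and $nh\to\infty$, then $|\widetilde\theta_i-\widehat\theta_i|=O_p(n^{1-s})$ for each $i$.*

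**Proof.** By [1, Theorem 1], $|\widehat\theta_j-\widehat\theta|=O_p(1/n)$ for each $j$. With probability tending to one, the box $B$ therefore lies in the interior of $\Theta$ and contains $\widehat\theta_i$. On $B$, the Hessian of $\widetilde W_i/n$ converges uniformly in probability to the Hessian of the risk at $\theta^*$. Since $\nabla W_i(\widehat\theta_i)=0$, Taylor's theorem gives $|\nabla\widetilde W_i(\widehat\theta_i)|=O(n|\widehat\theta_i-\widehat\theta_n|^{s-1})=O_p(n^{2-s})$. Strong convexity on $B$ gives the claim. ∎

In general, (2) says that $e_i$ is nearly constant. Noise in the labels forces the constant to be nearly zero.

**Corollary 3.** *Let $z=(x,y)$, and let $g_\theta$ be a predictor. On the event of Theorem 1, the following hold for every $i$ with $z_i\in\mathcal Z_0$.*

*(a) Suppose that $y\in\{\pm1\}$, that $\ell(z;\theta)=f(yg_\theta(x))$ with $f$ monotone, and that the Bayes error exceeds $M/n$. Then $|\mathrm{ACV}_i-\mathrm{CV}_i|\le\varepsilon$.*

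*(b) Suppose that $\ell(z;\theta)=\frac12(y-g_\theta(x))^2$, that $M<n/2$, and that for some $\sigma>0$ we have $P(|y-t|\le\sigma\mid x)\le\frac12$ for all $t$ and $x$. Then $|\mathrm{ACV}_i-\mathrm{CV}_i|\le(1+\sqrt2/\sigma)\varepsilon$.*

**Proof.** (a) Some $x$ has both $(x,1)$ and $(x,-1)$ in $\mathcal Z_0$. Otherwise, predicting $1$ exactly when $(x,1)\in\mathcal Z_0$ would have error at most $M/n$. By monotonicity, $e_i(x,1)e_i(x,-1)\le0$. By (2), $e_i(z_i)$ is within $\varepsilon$ of both numbers.

(b) For some $x$, the conditional probability of $\mathcal Z_0$ exceeds $1/2$. Hence $\mathcal Z_0$ contains points $(x,y)$ and $(x,y')$ with $|y-y'|>\sigma$. Applying (2) to them gives $|g_{\widetilde\theta_i}(x)-g_{\widehat\theta_i}(x)|\le\varepsilon/\sigma$. Residuals are at most $\sqrt2$ in absolute value because $\ell\le1$, so $|e_i(x,y)|\le\sqrt2\varepsilon/\sigma$. Now apply (2) to $z_i$ and $(x,y)$. ∎

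Taking $\varepsilon$ of order $n^{-2}$, all but $O(\delta^{-2}n^{12k/s}\log n)$ entries are accurate to $n^{-2}$. The next bound needs no condition on the noise. Let $\operatorname{osc}(r)=\sup_\Theta r-\inf_\Theta r$.

**Corollary 4.** *Under Assumption 1, let $s\ge4k$ and $\varepsilon=n^{-1+8k/(s+4k)}$. For every $P$, with probability at least $1-\delta$,*

$$\frac1n\sum_{i\in[n]}|\mathrm{ACV}_i-\mathrm{CV}_i|\le\frac{C(k,s,D)}{\delta^2}\,n^{-1+\frac{8k}{s+4k}}\log n+\frac{\operatorname{osc}(r)}{n-1}.$$

**Proof.** Let $z_i\in\mathcal Z_0$. By (1), $|\sum_{j\ne i}e_i(z_j)|\le\varepsilon+\operatorname{osc}(r)$. Together with (2) and $|e_i|\le2$, this gives

$$|e_i(z_i)|\le2\varepsilon+\frac{4M+\operatorname{osc}(r)}{n-1}.$$

The remaining indices contribute at most $2M/n$ to the mean. Finally, $(n/\varepsilon)^{4k/s}=n^{8k/(s+4k)}$. ∎

## 4 Limits of Local Approximation

We now show that the dependence on $k/s$ is unavoidable for methods that work from derivatives at a fitted model. In this section, $\Theta=[0,1]^k$ and $r=0$.

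**Definition 5 (local estimator).** A local estimator is given the sample, the fits $\widehat\theta$ and $\widehat\theta_n$, and the values and derivatives of all orders of every $\ell(z_j;\cdot)$ at these two points. From these it computes points $\check\theta_i\in\Theta$. Its estimate $\check c_i$ of $\mathrm{CV}_i$ is either computed from the same information or equals $\ell(z_i;\check\theta_i)$.

This class contains the Newton step of [1], the expansions of [2, 3, 4], and the anchored estimator.

**Theorem 5.** *There are $c>0$ and $M_0$, depending only on $(k,s)$, with the following property. For all $M_0\le M\le n$ and every local estimator, there are a distribution and a $C^\infty$ loss satisfying Assumption 1(a) such that, with probability at least $1/2$, at least $M/8$ indices satisfy*

$$\min\Big\{W_i(\check\theta_i)-\min_\Theta W_i,\ |\check c_i-\mathrm{CV}_i|\Big\}\ \ge\ c\min\Big\{M^{-1/2},\ nM^{-1-\frac{s-2}{2k}}\Big\}.$$

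The proof is in the appendix. Three choices of $M$ give the following conclusions for large $n$.

- **Number of exceptions.** Let $M$ be a small multiple of $\min\{n,n^{6k/(s+2k-2)}\}$. Then order $M$ indices have error above $n^{-2}$. Accuracy $n^{-2}$ in (1), outside a vanishing fraction of the samples, is thus impossible for $s\le4k+2$. Theorem 1 achieves it for $s>12k$.
- **Mean error.** For $s\ge k+2$, let $M=\lfloor n^{2k/(s+k-2)}\rfloor$. The mean error is then at least of order $n^{-1+k/(s+k-2)}$. With Corollary 4, the best distribution-free rate for local estimators is $n^{-1+\Theta(k/s)}$ for $s\ge4k$.
- **Three derivatives.** For $s=3$, let $M=n$. In every dimension, a constant fraction of the entries has error at least of order $n^{-1/2}$. The smoothness assumed in [1] therefore cannot give a uniform $n^{-2}$ guarantee.

## 5 Examples

**Neural network classification:** Consider a fixed architecture with a $C^\infty$ activation, bounded inputs, weights in a box, the logistic loss, and an elastic net penalty of any strength. After rescaling, Assumption 1 holds for every $s$. Fix $A>0$ and $\gamma\in(0,1)$, and take $s$ large. Suppose that the Bayes error is at least $n^{\gamma-1}$. By Corollary 3, with probability at least $1-n^{-\gamma/3}$, all but $n^\gamma$ entries of the cross validation vector are recovered within $n^{-A}$. This holds beyond a sample size that does not depend on the distribution.

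**The choice of anchor:** Let $\Theta=[0,1]$, $\ell(z;\theta)=\theta/n$ and $r(\theta)=-(n-\frac12)\theta/n$. The full objective is $\theta/(2n)$, so $\widehat\theta=0$, whereas $W_i(\theta)=-\theta/(2n)$. For every $i$, all points near $\widehat\theta$ miss the optimum by order $1/n$. Theorem 1 would therefore be false with $\widehat\theta$ as the anchor.

**The role of noise:** Keep the same loss and take $r(\theta)=-(n-1)\theta/n$. Then $W_i\equiv0$, and $\mathrm{CV}_i$ can be any number in $[0,1/n]$. The last term of Corollary 4 is attained, and (2) cannot be replaced by $|e_i(z)|\le\varepsilon$ without a further condition.

## Appendix

We use two standard facts [16, Chapters 2, 3, 6 and 7]. In both, the bounds do not depend on the coefficients of the polynomials involved.

**(T1) Quantifier elimination.** A set defined from boundedly many semialgebraic sets of bounded complexity, using Boolean operations and boundedly many real quantifiers, is semialgebraic of bounded complexity.

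**(T2) Selection and monotonicity.** Suppose that $\Gamma\subset[0,1]\times\mathbb R^m$ is semialgebraic and projects onto $[0,1]$. Then $\Gamma$ contains the graph of a map whose coordinates are $C^1$ and monotone on each open interval of a finite partition of $[0,1]$. The number of intervals is bounded in terms of $m$ and the complexity of $\Gamma$.

We write $\mathrm{TV}$ for the total variation distance between the laws of two random vectors. A set $A$ *splits* a set $E$ if $E$ meets both $A$ and its complement.

**Lemma 6.** *Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb Z^d\cap[-\Lambda,\Lambda]^d$. Put $S=\sum_{j<n}X_j$, $\tau(x)=\mathrm{TV}(S+x,S+X_n)$ and $H=d\log(2n\Lambda+1)$. Then $E\{\tau(X_n)^2\}\le H/(2n)$.*

**Proof.** The sum $U=S+X_n$ takes at most $e^H$ values. By symmetry and independence, the mutual informations satisfy

$$nI(X_n;U)=\sum_{j}I(X_j;U)\le I(X_1,\dots,X_n;U)\le H.$$

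Given $X_n=x$, the law of $U$ is that of $S+x$. Pinsker's inequality therefore gives $I(X_n;U)\ge2E\{\tau(X_n)^2\}$. ∎

**Lemma 7.** *Let $S$ be a finitely supported random vector in $\mathbb R^d$. Let $V\subset\mathbb R^d$ be finite, with $\mathrm{TV}(S,S+b)\le\tau$ for all $b\in V$. There are linearly independent $b_1,\dots,b_l\in V$ such that*

$$V\subset\Pi\triangleq\Big\{\sum_{a}t_ab_a:\ |t_a|\le1\Big\},$$

*and such that any semialgebraic set of complexity at most $L$ splits $S+\Pi$ with probability at most $C(d,L)\tau$.*

**Proof.** If $V\subset\{0\}$, take $l=0$ and $\Pi=\{0\}$. Otherwise, choose from $V$ a basis of its span that has maximal volume. Cramer's rule gives $V\subset\Pi$.

Set $\gamma=1/(2d)$. Let $q$ be a polynomial of degree at most $L$, and let $b$ be a basis vector. If

$$|\partial_bq(y)|>\gamma|q(y)|, \tag{3}$$

then $t\mapsto q(y+tb)$ is a nonzero polynomial with a complex root of modulus less than $L/\gamma$. Indeed, either $0$ is a root, or the logarithmic derivative at $0$ is minus the sum of the reciprocal roots. Hence (3) holds at no more than $L(2L/\gamma+1)$ points of any progression $y+\mathbb Zb$.

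Let $f$ be the probability mass function of $S$. Along each progression, $f$ rises from zero to its maximum. The sum of these maxima over all progressions is thus at most

$$\sum_y\big(f(y)-f(y-b)\big)_+=\mathrm{TV}(S,S+b)\le\tau.$$

So (3) holds at $y=S$ with probability at most $L(2L/\gamma+1)\tau$.

Apply this to every basis vector and to every derivative $\partial^\alpha q=\partial_{b_1}^{\alpha_1}\cdots\partial_{b_l}^{\alpha_l}q$, $|\alpha|\le L$, of every polynomial $q$ defining the given set. Outside an event of probability $C(d,L)\tau$, induction gives $|\partial^\alpha q(S)|\le\gamma^{|\alpha|}|q(S)|$ for all $\alpha$. By Taylor's formula, every $w\in\Pi$ then satisfies

$$|q(S+w)-q(S)|\le(e^{l\gamma}-1)|q(S)|\le(e^{1/2}-1)|q(S)|.$$

Each defining polynomial therefore has constant sign, possibly zero, on $S+\Pi$. ∎

**Proof of Theorem 1.** Below, $C$ denotes constants that depend only on $(k,s,D)$. If $M\ge n$, take $\mathcal Z_0=\emptyset$. We may thus assume $M<n$. Only cubes that meet $\Theta$ are considered.

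*Step 1: polynomial models.* On a cube $Q$ with lower corner $c_Q$, use the coordinate $u\in[0,1]^k$ given by $\theta=c_Q+hu$. Let $U_Q$ be the set of $u$ for which $\theta\in\Theta$. Let $\phi(u)\in\mathbb R^{d_0}$ list the monomials of degree less than $s$.

In this coordinate, the Taylor polynomial of $\ell(z;\cdot)$ at $c_Q$ has coefficients in $[-1,1]$. Round them to multiples of $h^s$. The result is $h^s\langle X_Q(z),\phi(u)\rangle$, where $X_Q(z)$ is an integer vector with entries bounded by $h^{-s}$. As a function of $u$, its difference from the loss is bounded by $Ch^s$ and is $Ch^s$-Lipschitz.

Let $R_Q(u)$ be $r_0$ plus the Taylor polynomial of $r_1$ of degree $s-1$ at $c_Q$. Define

$$F_Q(y,u)=h^s\langle y,\phi(u)\rangle+R_Q(u),\qquad S_{i,Q}=\sum_{j\ne i}X_Q(z_j).$$

For a suitable constant $C_0$, the number $\eta=C_0nh^s$ bounds the error for a single loss and has the following property.

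> **(A)** On $U_Q$, the function $W_i-F_Q(S_{i,Q},\cdot)$ is bounded by $\eta$ and is $\eta$-Lipschitz in $u$. If $Q\subset B$, the same holds for $\widetilde W_i-F_Q(S_{i,Q},\cdot)$.

Here $r_0$ cancels in both differences, and the second statement uses that $B$ lies within distance $2h\sqrt k$ of the anchor.

As in Ekeland's principle [17], call $u\in U_Q$ *stationary for $y$* if

$$F_Q(y,u)\le F_Q(y,u')+\eta|u-u'|\qquad\text{for all }u'\in U_Q.$$

By (A), any minimizer of $W_i$ on $Q\cap\Theta$ is stationary for $S_{i,Q}$. The same holds for $\widetilde W_i$ when $Q\subset B$.

*Step 2: sets attached to a pair of cubes.* Fix an ordered pair $(Q,Q')$, allowing $Q=Q'$, and let $d=2d_0$. Write $X(z)=(X_Q(z),X_{Q'}(z))$ and $S_i=(S_{i,Q},S_{i,Q'})$. For $y=(y^{(1)},y^{(2)})\in\mathbb R^d$, $u\in U_Q$ and $v\in U_{Q'}$, put

$$G(y,u,v)=F_Q(y^{(1)},u)-F_{Q'}(y^{(2)},v),\qquad \Phi(u,v)=h^s\big(\phi(u),-\phi(v)\big).$$

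Define

$$A=\Big\{y:\ \min_{U_Q}F_Q(y^{(1)},\cdot)\le\min_{U_{Q'}}F_{Q'}(y^{(2)},\cdot)+2\eta\Big\}.$$

Given $b\in\mathbb R^d$ and a constant $K$, let $A_b$ be the set of $y$ for which there are $u$ stationary for $y^{(1)}$ and $v$ stationary for $y^{(2)}$ with

$$|G(y,u,v)|\le8\eta,\qquad |\langle b,\Phi(u,v)\rangle|>K\eta. \tag{4}$$

By (T1), the complexities of $A$ and $A_b$ are bounded in terms of $(k,s,D)$ alone.

We claim that, for a suitable $K=K(k,s,D)$, the set $A_b$ contains no segment $\{y+tb:0\le t\le1\}$. Suppose that it contains one. By (T2), there are witnesses $u(t),v(t)$ whose coordinates are $C^1$ and monotone on an open interval $J$ of length at least $1/C_3$. The constant $C_3$ does not depend on $K$, which enters only as a coefficient.

Let $g(t)=F_Q(y^{(1)}+tb^{(1)},u(t))$. Stationarity of $u(t')$ gives

$$g(t')-g(t)\le(t'-t)h^s\langle b^{(1)},\phi(u(t))\rangle+\eta|u(t')-u(t)|.$$

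The same inequality holds with $t$ and $t'$ exchanged, and both have analogues for $Q'$. Hence $t\mapsto G(y+tb,u(t),v(t))$ is locally Lipschitz on $J$, and almost everywhere

$$\Big|\frac{d}{dt}G(y+tb,u(t),v(t))-\langle b,\Phi(u(t),v(t))\rangle\Big|\le\eta\big(|\dot u(t)|+|\dot v(t)|\big).$$

By monotonicity, each of the two curves has length at most $k$. By continuity and (4), the inner product has constant sign on $J$. Integration gives $K\eta/C_3\le16\eta+2k\eta$. The choice $K=(17+2k)C_3$ contradicts this and proves the claim.

*Step 3: counting the exceptions.* Keep the pair fixed, and apply Lemma 6 to $X_j=X(z_j)$ with $\Lambda=h^{-s}$. The sum $S$ of that lemma is $S_n$. For an integer $\mu\in[n]$, let

$$\mathcal X_\mu=\big\{x\in\mathbb Z^d\cap[-\Lambda,\Lambda]^d:\ \tau(x)\le\sqrt{H/\mu}\big\}.$$

Markov's inequality gives $P(X(z)\notin\mathcal X_\mu)\le\mu/(2n)$. By Chebyshev's inequality, the probability that more than $\mu$ of the $X_j$ lie outside $\mathcal X_\mu$ is at most $2/\mu$.

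Condition on $X_n=x_n$, which is independent of $S_n$. For $x\in\mathcal X_\mu$,

$$\mathrm{TV}(S_n,S_n+x_n-x)=\mathrm{TV}(S_n+x,S_n+x_n)\le\sqrt{H/\mu}+\tau(x_n).$$

Apply Lemma 7 to $V=x_n-\mathcal X_\mu$, obtaining $b_1,\dots,b_l$ and $\Pi$. Call $\mu$ *successful* if at most $\mu$ of the $X_j$ lie outside $\mathcal X_\mu$ and none of $A,A_{b_1},\dots,A_{b_l}$ splits $S_n+\Pi$. Averaging over $x_n$ and using $\mu\le n$, we get

$$\Pr(\mu\text{ is not successful})\le\frac2\mu+C\Big(\sqrt{H/\mu}+\sqrt{H/(2n)}\Big)\le C\sqrt{H/\mu}.$$

Let $\mu_{Q,Q'}$ be the least successful $\mu$, or $\infty$ if there is none. Then

$$E\{\min(\mu_{Q,Q'},M)\}\le1+\sum_{\mu=1}^{M-1}C\sqrt{H/\mu}\le C\sqrt{HM}.$$

There are at most $h^{-2k}$ pairs. If $\sum\mu_{Q,Q'}>M$, then $\sum\min(\mu_{Q,Q'},M)\ge M$. Markov's inequality therefore gives

$$\Pr\Big(\sum_{Q,Q'}\mu_{Q,Q'}>M\Big)\le Ch^{-2k}\sqrt{H/M}. \tag{5}$$

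From now on, suppose that the sum is at most $M$, and use the level $\mu=\mu_{Q,Q'}$ for each pair. Let $\mathcal Z_0$ be the set of $z$ such that $X(z)\in\mathcal X_\mu$ for every pair. Its complement has probability at most $M/n$ and contains at most $M$ samples.

If $z_i\in\mathcal Z_0$, then $S_i=S_n+X_n-X_i\in S_n+\Pi$ for every pair. Moreover, $S_n+\Pi$ contains the segment from $S_n$ to $S_n+b_a$, so by Step 2 it is not contained in $A_{b_a}$. Since it is not split, it is disjoint from $A_{b_a}$. Thus, for every pair,

$$S_n\in A\iff S_i\in A,\qquad\qquad S_i\notin A_{b_a}\quad\text{for all }a. \tag{6}$$

*Step 4: the error bounds.* Fix $i$ with $z_i\in\mathcal Z_0$, and let $Q^*$ be a cube containing $\widehat\theta_i$. The anchor minimizes $W_n$ and lies in $Q_0$. By (A), $S_n\in A$ for the pair $(Q_0,Q^*)$. By (6), $S_i\in A$ as well. Using (A) again,

$$W_i(\widetilde\theta_i)\le\widetilde W_i(\widetilde\theta_i)+2\eta\le\min F_{Q_0}(S_{i,Q_0},\cdot)+3\eta\le\min F_{Q^*}(S_{i,Q^*},\cdot)+5\eta\le W_i(\widehat\theta_i)+6\eta. \tag{7}$$

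Next let $\widetilde Q\subset B$ be a cube containing $\widetilde\theta_i$, and consider the pair $(\widetilde Q,Q^*)$. The coordinates $u$ of $\widetilde\theta_i$ and $v$ of $\widehat\theta_i$ are stationary. By (7) and (A), $|G(S_i,u,v)|\le8\eta$. Hence (6) gives $|\langle b_a,\Phi(u,v)\rangle|\le K\eta$ for all $a$.

For $z,z'\in\mathcal Z_0$, the vector $X(z)-X(z')$ lies in $2\Pi$. Step 1 gives $|e_i(z)-\langle X(z),\Phi(u,v)\rangle|\le2\eta$ for every $z$. Consequently,

$$|e_i(z)-e_i(z')|\le(2dK+4)\eta. \tag{8}$$

With $C_1=(2dK+6)C_0$, the bounds (7) and (8) imply (1) and (2). For this choice, $h^{-2k}\le C(n/\varepsilon)^{2k/s}$ and $H\le C\log(n/\varepsilon)$. The right side of (5) is therefore at most $\delta$ when $C_2$ is large enough. ∎

**Proof of Theorem 5.** We construct a loss with many small wells at random positions. Derivatives at the two fits will reveal nothing about the wells that matter for other samples. Throughout, $M_0$ is sufficiently large.

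*Step 1: the model.* Let $z$ equal $1$ and $-1$ with probability $M/(2n)$ each, and $0$ otherwise. Put

$$m=\big\lceil(200\sqrt M)^{1/k}\big\rceil,\qquad h=1/m,\qquad \omega=h^k,\qquad \zeta=\frac{n}{20\sqrt M}.$$

For $0\le a<m^k$, draw $x_a$ independently and uniformly from $[a\omega,(a+\frac12)\omega]$. Let $y_a$ run cyclically through the $m^{k-1}$ points of $\{h/2,3h/2,\dots,1-h/2\}^{k-1}$. The centers $p_a=(x_a,y_a)$ are at least $h/2$ apart.

Fix a smooth nondecreasing function $\chi$ that equals the identity on $[0,1/64]$ and is constant on $[1/25,\infty)$. Write $\theta=(t,y)$ with $t\in[0,1]$, and define

$$\psi(\theta)=h^2\chi\Big(\min_a|\theta-p_a|^2/h^2\Big),\qquad \ell(z;\theta)=\kappa\big[t^2-(1+2\zeta z)t+99\psi(\theta)\big].$$

The function $\psi$ is smooth, with $0\le\psi\le Ch^2$ and $\|\psi\|_s\le Ch^{2-s}$. Hence Assumption 1(a) holds for $\kappa=c_0\min\{h^{s-2},1/\zeta\}$, where $c_0=c_0(k,s)$ is small.

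*Step 2: the minimizers.* On a subsample with mean $\bar z$, the average loss equals $\kappa f_u$ plus a constant, where

$$f_u(\theta)=(t-u)^2+99\psi(\theta),\qquad u=\tfrac12+\zeta\bar z.$$

Within distance $h/8$ of $p_a$,

$$f_u(\theta)=0.99(x_a-u)^2+100\Big(t-\frac{u+99x_a}{100}\Big)^2+99|y-y_a|^2. \tag{9}$$

Outside all these balls, $f_u\ge99h^2/64>1.5\omega^2$.

For $u\in(0,1)$, the $x_a$ nearest to $u$ is within $\omega$ of it, and its index satisfies $|a-\lfloor u/\omega\rfloor|\le1$. Thus $\min f_u\le0.99\omega^2$, and the minimizer is $((u+99x_a)/100,\,y_a)$, which is almost surely unique. The minimizer and all derivatives of the losses there depend on the wells only through these at most three candidates.

*Step 3: the sample.* Let $u$ correspond to the full sample and $u_i$ to the sample without $z_i$, and now let $\bar z$ be the full mean. We have $\operatorname{Var}(\zeta\bar z)=1/400$. By Chebyshev's inequality, with probability at least $0.96-16/M\ge0.9$, we have $|\zeta\bar z|\le1/4$ and each of $\pm1$ occurs at least $M/4$ times. Fix such a sample. Then

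$$u-u_i=\frac{\zeta(z_i-\bar z)}{n-1},\qquad u_n-u_i=\frac{\zeta(z_i-z_n)}{n-1},$$

and $u$ and all the $u_i$ lie in $(0,1)$.

The set $I=\{i:z_i\notin\{0,z_n\}\}$ has at least $M/4$ elements. For $i\in I$, both differences have absolute value at least $1/(40\sqrt M)\ge5\omega$. By Step 2, the variables $x_a$ with $|a-\lfloor u_i/\omega\rfloor|\le2$ are therefore independent of the information given to the estimator. Condition on that information. Each of these variables has density at most $2/\omega$.

*Step 4: the errors.* Fix $i\in I$. Suppose that $f_{u_i}(\check\theta_i)-\min f_{u_i}\le10^{-4}\omega^2$. By Step 2, $\check\theta_i$ lies in the ball of a well with $|a-\lfloor u_i/\omega\rfloor|\le2$. By (9), $x_a$ then lies in an interval of length less than $0.003\omega$ determined by $\check\theta_i$. There are at most five such wells, so this has probability at most $0.03$.

Next, let $x$ be the $x_a$ nearest to $u_i$, and let $t=(u_i+99x)/100$. Then

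$$\mathrm{CV}_i=\kappa\big[t^2-(1+2\zeta z_i)t+99(u_i-x)^2/10^4\big].$$

Since $|z_i|=1$ and $\zeta\ge2$, this is monotone in $x\in[0,1]$, with slope at least $\kappa\zeta$ in absolute value.

In both cases of Definition 5, $\check c_i$ is within $99\kappa\sup\psi$ of a number determined by the conditioning. This distance is at most $\kappa\zeta\omega/400$, because $\zeta\omega$ is bounded below in terms of $k$ and $h$ is small. Hence $|\check c_i-\mathrm{CV}_i|\le\kappa\zeta\omega/400$ forces one of three candidates $x_a$ into a fixed interval of length $\omega/100$. This has probability at most $0.06$.

So each $i\in I$ satisfies, with probability at least $0.9$, both

$$W_i(\check\theta_i)-\min_\Theta W_i>10^{-4}(n-1)\kappa\omega^2\qquad\text{and}\qquad|\check c_i-\mathrm{CV}_i|>\kappa\zeta\omega/400.$$

Since $\omega\asymp M^{-1/2}$ and $h\asymp M^{-1/(2k)}$, both right sides are at least $c\min\{M^{-1/2},nM^{-1-(s-2)/(2k)}\}$.

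By Markov's inequality, at least half of the indices in $I$ satisfy both bounds with probability at least $0.8$. The joint probability over the wells and the sample is at least $0.9\cdot0.8>1/2$. Some fixed choice of the wells therefore has the stated property. ∎
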